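# A SHORT PROOF OF SOSA'S EXISTENCE THEOREM FOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Sosa proved that an Equilibrium Problem in $\mathbb{R}^n$ has a nonempty compact solution set if it satisfies a semi-continuity assumption and the KKM condition, and its level sets have no common nonzero recession direction. We give a short proof of this theorem from compactness and calculus. It uses neither Ky Fan's Lemma nor truncated problems, and the one fixed point statement that it needs is proved in full. We also deduce Sosa's companion theorem for pseudo-convex problems under his coerciveness assumption F.

**Keywords:** Equilibrium Problems, Recession cones, KKM condition.

## 1 INTRODUCTION

Let $K\subset\mathbb{R}^n$ be nonempty and let $f\colon K\times K\to\mathbb{R}$. The Equilibrium Problem EP(f,K) asks us to

$$\text{find } \bar x\in K \text{ with } f(\bar x,y)\ge 0 \text{ for every } y\in K. \tag{1}$$

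Its name is due to Blum and Oettli [1], and it covers minimization, fixed point, saddle point and variational inequality problems. Its solution set is

$$S=\bigcap_{y\in K}C(y),\qquad\text{where}\quad C(y)=\{x\in K: f(x,y)\ge 0\}. \tag{2}$$

Ky Fan's Lemma of 1961 [7] shows that such an intersection is nonempty when the sets are closed, they satisfy the KKM condition (assumption f1 below), and one of them is compact. In 2013, Sosa [14, Theorem 4.8] weakened the last requirement: it suffices that the recession cones of the sets $C(y)$ meet only at the origin, and then $S$ is nonempty and compact. This is the main theorem of [14], the one that carries out its announced objective. Recession conditions for intersections of unbounded sets had been studied earlier by Luc [11].

Sosa's proof applies Ky Fan's Lemma to a sequence of truncations of $K$. It rules out an unbounded sequence of solutions by normalizing a subsequence, and then passes to a cluster point. The compactness of $S$ is shown separately. The later infinite dimensional result of Fakhar, Hajisharifi and Soltani [6, Theorem 2] follows the same scheme. Ky Fan's Lemma rests in turn on Sperner's Lemma or Brouwer's Theorem; a short derivation of the compact case is in Cotrina and Svensson [5, Proposition 3.1 and Corollary 4.2].

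Our objective is to replace this chain by one direct argument. We shrink $\mathbb{R}^n$ onto the open unit ball, so that recession directions become points of the unit sphere. If there is no solution, one finite cover of the closed ball produces a bounded smooth map of $\mathbb{R}^n$ without fixed points. A telescoping sum shows that no such map exists.

The ingredients have known sources. The compactification is the cosmic closure of Rockafellar and Wets [13, Chapter 3]. Building a map from a finite cover is Browder's device [2], a version of which is used in [5]. Proving fixed point theorems by integrating Jacobians or differential forms is classical (see [3], [12]). Our version is closest to Lax [10], and it is a smooth relative of the products of cubical cochains in Ivanov [9, Section 7]. What we contribute is their combination into a short and complete proof.

Section 2 fixes the tools, and Section 3 proves the fixed point lemma. Section 4 proves the main theorem, compares the two proofs, and deduces [14, Theorem 4.12]. The results of [14] on minimization and on quadratic problems are not treated here.

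## 2 PRELIMINARIES

### 2.1 Some notation and recession tools

The norm is Euclidean, $\overline B$ is the closed unit ball, and $co$ denotes the convex hull. The recession cone of a nonempty set $C\subset\mathbb{R}^n$ is

$$C^\infty=\{u\in\mathbb{R}^n : t_kx^k\to u \text{ for some } x^k\in C \text{ and } t_k>0 \text{ with } t_k\to 0\}.$$

Clearly $C^\infty=\{0\}$ if $C$ is bounded. We shall use the smooth (that is, $C^\infty$) map

$$\pi(x)=\frac{x}{\sqrt{1+\|x\|^2}}.$$

It is a homeomorphism of $\mathbb{R}^n$ onto the open unit ball, with inverse $p\mapsto p/\sqrt{1-\|p\|^2}$.

### 2.2 Some tools from calculus

We use smooth step and bump functions, the product rule for differential forms, and $d\circ d=0$. We also use the fact that

$$\int_{\mathbb{R}^n}d\omega=0 \tag{3}$$

for every smooth $(n-1)$-form $\omega$ with compact support. Indeed, $d\omega=\big(\sum_i\partial V_i/\partial x_i\big)\,dx_1\wedge\dots\wedge dx_n$, where the $V_i$ are the coefficients of $\omega$ up to sign. The $i$-th term integrates to zero in the variable $x_i$.

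## 3 FIXED POINTS FOR BOUNDED SMOOTH MAPS

We need only the following special case of Brouwer's Theorem.

**Lemma 3.1.** *Every bounded smooth map $g\colon\mathbb{R}^n\to\mathbb{R}^n$ has a fixed point.*

**Proof.** Suppose not. The function $\max_i|x_i-g_i(x)|$ is continuous, positive, and tends to $+\infty$ with $\|x\|$, so it is everywhere larger than some $\delta>0$. Take a smooth $\theta\colon\mathbb{R}\to\mathbb{R}$ with $\theta(t)=0$ for $t\le-\delta$ and $\theta(t)=1$ for $t\ge\delta$, and put

$$a_i(x)=\theta(x_i-g_i(x)),\qquad b_i(x)=\theta(x_i).$$

At each point some $da_i$ vanishes. Therefore

$$\int_{\mathbb{R}^n}da_1\wedge\dots\wedge da_n=0,\qquad\text{whereas}\quad \int_{\mathbb{R}^n}db_1\wedge\dots\wedge db_n=\Big(\int_{\mathbb{R}}\theta'\Big)^n=1. \tag{4}$$

Exchanging the factors one at a time gives

$$da_1\wedge\dots\wedge da_n-db_1\wedge\dots\wedge db_n=\sum_{j=1}^n(-1)^{j-1}d\omega_j,$$

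where

$$\omega_j=(a_j-b_j)\,da_1\wedge\dots\wedge da_{j-1}\wedge db_{j+1}\wedge\dots\wedge db_n.$$

If $|x_i|>\delta+\sup\|g\|$ for some $i$, then $x_i$ and $x_i-g_i(x)$ are both above $\delta$ or both below $-\delta$. So $da_i$, $db_i$ and $a_i-b_i$ all vanish at $x$, and one of these three is a factor of $\omega_j$. Hence each $\omega_j$ has compact support. By (3), the two integrals in (4) are equal, a contradiction. □

## 4 EXISTENCE FOR EQUILIBRIUM PROBLEMS

With $C(y)$ as in (2), consider the following assumptions.

**(f0')** $C(y)$ is closed in $\mathbb{R}^n$ for every $y\in K$.

**(f1)** $co\{y^1,\dots,y^q\}\subset C(y^1)\cup\dots\cup C(y^q)$ for all $q\ge1$ and all $y^1,\dots,y^q\in K$.

Under f1 we have $y\in C(y)$, so these sets are nonempty. Following [14], put

$$RE(f)=\bigcap_{y\in K}C(y)^\infty.$$

**Remark 4.1.** Assumption f1 is that of [14], in the equivalent form noted in Remark 4.2 there. Assumption f0 of [14] says that each function $-f(\cdot,y)$, extended by $+\infty$ outside $K$, is lower semi-continuous. It implies f0', since $C(y)$ is the $0$-level set of that function. Thus the next statement contains [14, Theorem 4.8] in full.

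**Theorem 4.2.** *Let $K\subset\mathbb{R}^n$ be nonempty, and let $f$ satisfy f0' and f1. If $RE(f)=\{0\}$, then the solution set $S$ of EP(f,K) is nonempty and compact.*

**Proof.** Let $D(y)\subset\overline B$ be the closure of $\pi(C(y))$. Consider a point $p=\lim\pi(x^k)$ of $D(y)$, with $x^k\in C(y)$.

- If $\|p\|<1$, then $x^k\to\pi^{-1}(p)$, so $\pi^{-1}(p)\in C(y)$ by f0'.
- If $\|p\|=1$, then $\pi(x^k)=t_kx^k$ with $t_k=\sqrt{1-\|\pi(x^k)\|^2}\to0$, so $p\in C(y)^\infty$.

Since $RE(f)$ contains no unit vector, it follows that

$$\bigcap_{y\in K}D(y)=\pi(S). \tag{5}$$

Thus $\pi(S)$ is compact, and so is $S$.

Suppose that $S=\emptyset$. By (5), each $p\in\overline B$ lies outside some closed set $D(y)$, so there is a smooth function $\varphi\ge0$ on $\mathbb{R}^n$ that is positive at $p$ and zero on $D(y)$. By compactness, finitely many of these functions $\varphi_1,\dots,\varphi_q$ have a positive sum on $\overline B$. Let $y^1,\dots,y^q$ be the corresponding points of $K$. The map

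$$g(x)=\frac{\sum_i\varphi_i(\pi(x))\,y^i}{\sum_i\varphi_i(\pi(x))}$$

is smooth and bounded on $\mathbb{R}^n$, so Lemma 3.1 gives a point $x=g(x)$. This point is a convex combination of those $y^i$ for which $\varphi_i(\pi(x))>0$. By f1, $x\in C(y^i)$ for one such $i$. But then $\pi(x)\in D(y^i)$, so $\varphi_i(\pi(x))=0$, a contradiction. □

**Remark 4.3.** Some fixed point argument is unavoidable, because Theorem 4.2 implies Brouwer's Theorem. Let $K$ be nonempty, compact and convex, and let $T\colon K\to K$ be continuous. Then $f(x,y)=\langle x-T(x),y-x\rangle$ satisfies the hypotheses, and choosing $y=T(\bar x)$ in (1) gives $T(\bar x)=\bar x$.

**Remark 4.4.** The proof printed in [14] quotes Ky Fan's Lemma, so the two proofs should be compared with the same background granted to both.

1. *If Ky Fan's Lemma is granted,* our proof ends at (5). The lemma, applied inside $co\{y^1,\dots,y^q\}$, shows that any finitely many of the sets $C(y)$ meet, so the compact sets $D(y)$ have a common point. Identity (5) thus replaces the sequence of truncated problems, both extractions of subsequences, and the separate proof that $S$ is bounded.
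2. *If only Brouwer's Theorem is granted,* Lemma 3.1 is immediate. The last paragraph of our proof is then the same kind of covering argument that the earlier route needs just to reach Ky Fan's Lemma. Here it finishes the theorem.
3. *If neither is granted,* the earlier route also needs Sperner's Lemma with fine triangulations, or a proof of Brouwer's Theorem. The usual short analytic proof [3] approximates a continuous map by smooth ones, constructs a retraction onto the sphere, and applies Stokes' Theorem on the ball. Our map $g$ is smooth and globally defined by construction, so we need no approximation, retraction or surface integral.

### 4.1 The application to pseudo-convex problems

For convex $K$, the companion theorem of [14] allows $RE(f)\ne\{0\}$ under the following assumptions.

**(f1')** For each $x\in K$, $f(x,x)\ge0$ and $f(x,\cdot)$ is pseudo-convex in the sense of [8]. That is, for $z,w\in K$, $0<t<1$ and $v=(1-t)z+tw$,

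$$f(x,v)\ge f(x,z)\quad\text{implies}\quad f(x,v)\le f(x,w).$$

**(F)** Whenever $\{x^k\}\subset K$, $\|x^k\|\to+\infty$ and $x^k/\|x^k\|\to u\in RE(f)$, there are $m\in\mathbb{N}$ and $z\in K$ with $\|z\|<\|x^m\|$ and $f(x^m,z)\le0$.

Here F is condition F1 of [14], the formally weaker of the two versions given there. We include the deduction so that this theorem also has a proof independent of Ky Fan's Lemma. The segment argument in it is the one used in [14]; see [4] and [8] for related coerciveness conditions.

**Theorem 4.5** ([14, Theorem 4.12]). *Let $K\subset\mathbb{R}^n$ be nonempty, closed and convex. If f0', f1' and F hold, then EP(f,K) has a solution.*

**Proof.** In the notation of f1', we always have $f(x,v)\le\max\{f(x,z),f(x,w)\}$. So the set $\{y\in K:f(x,y)<0\}$ is convex. It does not contain $x$, and this gives f1.

Suppose that $S=\emptyset$, and let

$$M=\{x\in K: f(x,y)\ge0\text{ for all }y\in K\text{ with }\|y\|\le\|x\|\}.$$

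Assume first that $M$ is unbounded, and take $x^k\in M$ with $\|x^k\|\to+\infty$ and $x^k/\|x^k\|\to u$. Each $C(y)$ contains $x^k$ for all large $k$, so $u\in RE(f)$. By F, there are $x\in M$ and $z\in K$ with $\|z\|<\|x\|$ and $f(x,z)\le0$. Given $w\in K$, the point $v=(1-t)z+tw$ satisfies $\|v\|\le\|x\|$ for small $t>0$. Then $f(x,v)\ge0\ge f(x,z)$, and f1' yields $f(x,w)\ge f(x,v)\ge0$. Hence $x\in S$, a contradiction.

So the closure of $M$ is compact. The closed sets $C(y)$ have empty intersection, so there are $y^1,\dots,y^q\in K$, with $q\ge1$, such that

$$M\cap C(y^1)\cap\dots\cap C(y^q)=\emptyset. \tag{6}$$

Put $r=\max_i\|y^i\|$ and $K_r=K\cap r\overline B$. This set is nonempty, compact and convex, so Theorem 4.2 applies to the restriction of $f$ to $K_r\times K_r$. A solution of that problem belongs to $M$ and to every $C(y^i)$, contradicting (6). □
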